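# Small-loss bounds for online strategic classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification of agents who may move along the edges of a known manipulation graph in order to be accepted. The learner sees only the vertex at which an agent ends up. Let $\Delta$ be the maximum degree of the graph, and let $L^\star$ be the number of mistakes of the best hypothesis in a class $\mathcal H$. Deterministic learners can be forced to make $\Omega(\Delta L^\star)$ mistakes, and the known regret bounds for randomized learners grow polynomially with the horizon or with $|\mathcal H|$. We give a randomized learner whose regret is
$$\widetilde O\big(\Delta^{3/2}\sqrt{L^\star\log|\mathcal H|}+\Delta^3\log|\mathcal H|\big)$$
with high probability, at all times, against an adaptive adversary. This answers a question of Ahmadi, Blum and Yang. The learner uses a local version of the freezing technique from online learning with feedback graphs.

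We also prove that the leading term, including the exponent $3/2$, is optimal up to logarithmic factors. The upper bound extends to classes of finite Littlestone dimension, and to directed graphs of bounded in-degree and out-degree. A bound on the out-degree alone does not suffice.

## 1 Introduction

A classifier that decides on loans, admissions or jobs changes the behavior of the people it classifies. Strategic classification [HMPW16, DRSWW18] models this by letting each agent alter its features in response to the classifier. In the online formulation of Ahmadi, Blum and Yang [ABY23], the feasible alterations are the edges of a graph of maximum degree $\Delta$. An agent who can reach a positively labeled vertex goes there. The learner observes that vertex and the true label, but not the agent's starting point. It therefore cannot always tell how other hypotheses would have done.

Two kinds of guarantee are known when no hypothesis is perfect. A deterministic learner can make $O(\Delta(L^\star+\log|\mathcal H|))$ mistakes, and the factor $\Delta$ in front of $L^\star$ is unavoidable for such learners [ABY23]. Randomized learners remove this factor, but pay a regret that grows at least like $\sqrt T$ over $T$ rounds [ABY23, HMS26]. If the class is accurate and the sequence is long, neither guarantee is close to $L^\star$. Ahmadi, Blum and Yang [ABY23, Section 7] ask for a randomized learner that uses the structure of the graph and has a sublinear regret bound in terms of a parameter such as $\Delta$.

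Our goal is to answer this question with a *small-loss* bound, in which the degree and $L^\star$ replace the horizon. We also determine the best possible dependence on the degree in such a bound.

### 1.1 Our contribution

**Our results.**

- In Section 3 we give a learner with high-probability regret $\widetilde O(\Delta^{3/2}\sqrt{L^\star\log|\mathcal H|}+\Delta^3\log|\mathcal H|)$. It needs neither $T$ nor $L^\star$. To our knowledge, no earlier learner made $(1+\epsilon)L^\star+\mathrm{poly}(\Delta,1/\epsilon,\log|\mathcal H|)$ mistakes, even in expectation.
- In Section 4 we show that every learner, proper or not, has regret $\widetilde\Omega(\Delta^{3/2}\sqrt{L^\star\log|\mathcal H|})$ on some instance, once $L^\star$ is large enough. We do not show that the additive term is optimal.
- In Section 5 we treat infinite classes and directed graphs. With out-degree $3$ and unbounded in-degree, the regret can be of order $(L^\star)^{2/3}$.

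**Our techniques.** Suppose that we play a hypothesis drawn from exponential weights, and that a positive agent is rejected by a tiny fraction $q$ of the weight. A mistake on this agent discredits only that fraction, so mistakes can accumulate while $L^\star=0$. Exploring with a classifier that rejects everyone reveals the agent, but the cost of doing so grows with $T$.

Lykouris, Sridharan and Tardos [LST18] meet a similar obstacle with feedback graphs. They *freeze* the actions that are observed too rarely. A frozen action is not played and receives an optimistic loss estimate, and the effect of freezing is charged multiplicatively to the learner's own loss.

We cannot freeze whole hypotheses, because in a large graph every hypothesis may belong to a tiny minority somewhere. We freeze individual rejections instead. After drawing a hypothesis, we overturn its rare rejections by adding vertices borrowed from other random hypotheses. Borrowing ensures that every acceptance probability grows by a factor of only $1+O(\Delta^2\eta)$, where $\eta$ is the freezing threshold.

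As in [LST18], freezing has a side effect: it makes nearby vertices harder to observe. A vertex that is rejected by weight $\Delta^2\eta$ may now never be rejected. We do not freeze again. We give estimated loss zero to every hypothesis that rejects such a vertex near the observed one. There are at most $\Delta+1$ candidates, so the bias is an $O(\Delta^3\eta)$ fraction of the learner's loss. The lower bound shows that an adversary can exploit all three factors of $\Delta$ at once.

### 1.2 Related work

The closest work is [ABY23]. Besides the deterministic bounds above, it gives randomized regret $\widetilde O(T^{3/4}\log^{1/4}|\mathcal H|)$. Its deterministic learner labels a vertex positive when roughly a $1/\Delta$ fraction of the weight does. That rule also avoids rare rejections, at the price of the factor $\Delta$. Cohen et al. [CMMS24] and Ahmadi, Yang and Zhang [AYZ24] extend the deterministic theory to infinite classes. Hutton, Melrod and Shao [HMS26] study randomized learners. They show that a linear dependence on $\Delta$ remains in the realizable case for long horizons, and they obtain agnostic regret with leading term $\sqrt{T\log|\mathcal H|}$.

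Freezing is due to Allenberg et al. [AAGO06], and was developed into a general method in [LST18]. Later small-loss results cover contextual bandits [ABL18] and feedback graphs [ZZLM26]. In our problem, the set of hypotheses whose losses are revealed depends on the unseen agent, so there is no feedback graph to consult before playing. Treating $\mathcal H$ as a set of bandit arms gives only $\widetilde O(\sqrt{|\mathcal H|L^\star}+|\mathcal H|)$. The asymmetry between acceptance and rejection resembles apple tasting [HLL00].

We use several other known ideas. Our weight update is related to Prod [CMS07], and its concentration argument follows Neu's analysis of implicit exploration [Neu15]. Tuning by the learner's own loss comes from [ACG02]. The lower bound compares information with regret in each round, in the spirit of [FKQR21]. Its symmetric polynomials are those of Blom's key distribution scheme [Blo84].

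## 2 Model

### 2.1 Manipulation graph model

The learner knows an undirected graph of maximum degree $\Delta\ge1$ on a countable set $X$. Let $\Gamma(x)$ consist of $x$ and its neighbors. We identify a classifier with its set $g\subseteq X$ of positive vertices. It *accepts* $x$ if $g\cap\Gamma(x)\neq\emptyset$, and *rejects* $x$ otherwise. Round $t$ proceeds as follows.

1. The learner chooses a distribution over classifiers, which need not belong to $\mathcal H$.
2. The adversary, knowing this distribution and the past, chooses $x_t\in X$ and $y_t\in\{+,-\}$.
3. A classifier $g_t$ is drawn. If $x_t\in g_t$ or $g_t$ rejects $x_t$, then $v_t=x_t$. Otherwise the agent moves to some $v_t\in g_t\cap\Gamma(x_t)$, with ties broken by the adversary.
4. The learner observes $(v_t,y_t)$.

The agent is accepted exactly when $v_t\in g_t$. A rejection reveals $x_t$, whereas an acceptance may leave several candidates, all of which satisfy $v_t\in\Gamma(x_t)$.

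### 2.2 Regret

Let $\ell_t(g)=1$ if $g$ accepts $x_t$ and $y_t=-$, or if $g$ rejects $x_t$ and $y_t=+$. Otherwise let $\ell_t(g)=0$. Each classifier is thus judged by the agent's response to that classifier. For a class $\mathcal H$ of size $N$, define
$$\widehat L=\sum_{t\le T}\ell_t(g_t),\qquad L(h)=\sum_{t\le T}\ell_t(h),\qquad L^\star=\min_{h\in\mathcal H}L(h),\qquad \mathrm{Reg}=\widehat L-L^\star .$$

**Small-loss regret bound.** Following [LST18], we first bound the *approximate regret* $(1-\epsilon)\widehat L-L^\star$ by a quantity that does not depend on $T$. We then tune $\epsilon$.

## 3 Local freezing on a manipulation graph

Throughout this section, $D=\Delta+1$ and $K=21D^3$. Let $u_h(x)=1$ if $h$ rejects $x$, and $u_h(x)=0$ otherwise. We omit the index $t$ when discussing a single round.

---

**Algorithm 1: Local Freezing**

*Input:* a parameter $0<\eta\le 1/(2K)$. Start with the uniform distribution $p$ on $\mathcal H$. In each round:

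1. Let $q(x)=\sum_h p(h)u_h(x)$. Draw $h_0\sim p$ and, independently, $U$ uniform on $[0,1]$.
2. *Freeze* every $x$ such that $h_0$ rejects $x$, $q(x)\le\frac12$ and $Uq(x)\le\eta$.
3. For each frozen $x$, independently draw $h_x$ from $p$ conditioned on accepting $x$. Let $\phi(x)$ be the first vertex of $h_x\cap\Gamma(x)$ in a fixed order.
4. Play $g=h_0\cup\{\phi(x):x\text{ is frozen}\}$ and observe $(v,y)$.
5. Let $r(x)$ be the probability, over steps 1–3, that $g$ rejects $x$. Call $x$ *hidden* if $r(x)<2\eta$. Define $\widetilde\ell(h)$ as follows.
   - If $y=+$ and the agent is accepted, $\widetilde\ell(h)=0$.
   - If $y=+$ and the agent is rejected, $\widetilde\ell(h)=u_h(v)/r(v)$.
   - If $y=-$ and the agent is accepted, $\widetilde\ell(h)=0$ when $h$ rejects some hidden $x$ with $v\in\Gamma(x)$, and $\widetilde\ell(h)=1$ otherwise.
   - If $y=-$ and the agent is rejected, $\widetilde\ell(h)=0$ when $v$ is hidden, and $\widetilde\ell(h)=1-u_h(v)/r(v)$ otherwise.
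6. Replace $p(h)$ by $\dfrac{p(h)}{Z\,(1+\eta\widetilde\ell(h))}$, where $Z=\sum_h \dfrac{p(h)}{1+\eta\widetilde\ell(h)}$.

---

In every case $\eta\widetilde\ell(h)\ge-\frac12$, so the update is well defined. Given $h_0$ and $U$, the probability of rejecting $x$ is a product of at most $D^2$ explicit factors, and it is piecewise constant in $U$. For finite $X$, a round therefore takes $\mathrm{poly}(|X|,N)$ arithmetic operations.

The first lemma describes the effect of freezing. Small rejection probabilities drop by $\eta$ or vanish, while acceptance probabilities change only multiplicatively.

**Lemma 3.1.** *For every vertex $z$:*

*(a) if $q(z)\le\frac12$, then $r(z)\le\max\{0,q(z)-\eta\}$;*

*(b) $0\le q(z)-r(z)\le 2D^2\eta\,(1-q(z))$.*

*Proof.* A vertex $x$ with $q(x)\le\frac12$ is frozen with probability $\min\{q(x),\eta\}$, and no other vertex is ever frozen. We have $g\supseteq h_0$, and every frozen vertex is rejected by $h_0$ and accepted by $g$. This proves (a) and the first inequality of (b).

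If $h_0$ rejects $z$ and $g$ accepts it, then $\phi(x)\in\Gamma(z)$ for some frozen $x$. This requires $\Gamma(x)\cap\Gamma(z)\ne\emptyset$, which holds for at most $D^2$ vertices $x$. It also requires that $h_x$ accept $z$. Given that $x$ is frozen, this has probability at most
$$\frac{1-q(z)}{1-q(x)}\le2(1-q(z)).$$
A union bound completes the proof. ∎

**High probability bound.** We now bound the approximate regret with $\epsilon=K\eta$.

**Theorem 3.2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$ and all $h\in\mathcal H$,*
$$(1-K\eta)\,\widehat L\le L(h)+\frac{2\ln(2N/\delta)}{\eta}.$$

The proof rests on two lemmas. The first says that the estimates are optimistic, and the second that they still account for almost all of the learner's loss. In both, we condition on the past and on the current agent $(x,y)$, and we write $q=q(x)$, $r=r(x)$ and $u_h=u_h(x)$.

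**Lemma 3.3.** *For every $h\in\mathcal H$, $\mathbb E[\widetilde\ell(h)]\le\ell(h)$.*

*Proof.* If $y=+$, then $\ell(h)=u_h$. The expectation is $u_h$ when $r>0$, and $0$ when $r=0$.

If $y=-$, then $\ell(h)=1-u_h$. When $x$ is not hidden, the expectation is at most $(1-r)+r(1-u_h/r)=1-u_h$. When $x$ is hidden, the estimate is $0$ after a rejection. After an acceptance it is at most $1-u_h$, because $v\in\Gamma(x)$. ∎

**Lemma 3.4.** $\mathbb E\big[Z\,e^{\eta(1-K\eta)\ell(g)}\big]\le1$.

*Proof.* Let $y=+$. After an acceptance, $Z=1$ and $\ell(g)=0$. After a rejection we have $r>0$, $\ell(g)=1$ and
$$Z=1-\frac{\eta q}{r+\eta}.$$
If $q\le\frac12$, Lemma 3.1(a) gives $r+\eta\le q$. If $q>\frac12$, then $q/(r+\eta)\ge q/(q+\eta)\ge1-2\eta$. In both cases $Z\le e^{-\eta(1-2\eta)}$, so the inequality holds for every outcome.

Now let $y=-$, and consider an acceptance. By Lemma 3.1(b), each hidden vertex is rejected by weight at most $2\eta+2D^2\eta\le4D^2\eta$. At most $D$ vertices $x'$ have $v\in\Gamma(x')$. Hence $\widetilde\ell(h)=1$ on weight at least $1-4D^3\eta$, whichever $v$ the adversary picks, and
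$$Z\le1-(1-4D^3\eta)\frac{\eta}{1+\eta}\le e^{-\eta(1-5D^3\eta)}.$$
Since $16D^3\eta^2\le1$, it follows that
$$Z\,e^{\eta(1-K\eta)}\le e^{-16D^3\eta^2}\le1-8D^3\eta^2. \tag{1}$$

After a rejection $\ell(g)=0$, and we claim that
$$r(Z-1)\le8D^2\eta^2(1-r). \tag{2}$$
If $x$ is hidden, then $Z=1$. Otherwise $r\ge2\eta$. Using $\frac1{1+z}\le1-z+2z^2$ for $z\ge-\frac12$, we get
$$r(Z-1)\le\eta(q-r)+2\eta^2\Big(r(1-q)+\frac qr(1-r)^2\Big).$$
Lemma 3.1(b) gives $1-q\le1-r$, $\;q-r\le2D^2\eta(1-r)$ and $q/r\le1+D^2$. The right side is therefore at most $(4D^2+4)\eta^2(1-r)$, which proves (2).

By (1) and (2), the expectation is at most
$$r+8D^2\eta^2(1-r)+(1-r)(1-8D^3\eta^2)\le1. \qquad ∎$$

*Proof of Theorem 3.2.* By Lemmas 3.3 and 3.4, the processes
$$P_T=\prod_{t\le T}Z_t\,e^{\eta(1-K\eta)\ell_t(g_t)},\qquad Q_T(h)=\prod_{t\le T}\big(1+\eta\widetilde\ell_t(h)\big)e^{-\eta\ell_t(h)}$$
are nonnegative supermartingales that start at $1$. By Ville's inequality, such a process ever exceeds $1/\delta'$ with probability at most $\delta'$. So with probability at least $1-\delta$, we have $P_T\le2/\delta$ and $Q_T(h)\le2N/\delta$ for all $T$ and $h$.

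The weight of $h$ after round $T$ is at most $1$, which means that $\prod_{t\le T} Z_t(1+\eta\widetilde\ell_t(h))\ge1/N$. Therefore
$$\exp\Big(\eta\big((1-K\eta)\widehat L-L(h)\big)\Big)\le N\,P_T\,Q_T(h)\le(2N/\delta)^2 .$$
Taking logarithms proves the theorem. ∎

Algorithm 1 does not depend on $\delta$, so we may integrate the tail bound. This gives $\mathbb E[\mathrm{Reg}]\le2K\eta\,\mathbb E[L^\star]+4\ln(2eN)/\eta$, and hence the following.

**Corollary 3.5.** *If $\mathbb E[L^\star]\le L$, then Algorithm 1 with $\eta=\min\{1/(2K),\sqrt{\ln(2N)/(KL)}\}$ has expected regret $O\big(\Delta^{3/2}\sqrt{L\ln(2N)}+\Delta^3\ln(2N)\big)$.*

**The small-loss guarantee without knowing $L^\star$.** The learner observes its own mistakes. It can therefore restart with $\eta$ halved whenever it has made enough of them. Appendix A gives the schedule and proves the resulting bound.

**Theorem 3.6.** *For every $\delta\in(0,1)$ there is a learner such that, with probability at least $1-\delta$, for all $T$,*
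$$\mathrm{Reg}=O\big(\Delta^{3/2}\sqrt{L^\star\Lambda}+\Delta^3\Lambda\big),\qquad\text{where }\Lambda=\ln\frac{2N\ln(L^\star+3)}{\delta}.$$

## 4 A matching lower bound

We now show that the factor $\Delta^{3/2}$ cannot be improved. In this section an *agent* consists of a vertex, a label and a tie-breaking rule, which is a function of the classifier. The adversary draws all agents before play begins.

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $\Delta$, all integers $d\ge1$ and all $L\ge d\Delta^9$. There are a graph of maximum degree at most $\Delta$, a class with $\ln|\mathcal H|\le d\ln L$, a horizon $T$ and a random sequence of agents with $\mathbb E[L^\star]\le L$, on which every learner has*
$$\mathbb E[\mathrm{Reg}]\ge c\,\frac{\Delta^{3/2}\sqrt{dL}}{\ln^3\Delta}.$$

Section 4.1 reduces the theorem to a statement about one round. Section 4.2 constructs the instance, and Section 4.3 analyzes it.

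### 4.1 Hard families

A *population* is a finite list of agents with positive weights. Drawing from it means drawing an agent in proportion to its weight. Consider populations on one graph, indexed by $\theta\in\Theta\cup\{0\}$, all of the same total weight $W$.

Let $\mathrm{err}_\theta(g)$ be the weight that $g$ misclassifies in population $\theta$. Let $\mathrm{dist}_\theta(g)$ be $W$ times the total variation distance between the laws of the feedback $(v,y)$ under populations $\theta$ and $0$. For $s>0$, call the family *$(B,s,\gamma)$-hard* if:

- **(H1)** $\min_g\mathrm{err}_0(g)=B$, and $\min_g\mathrm{err}_\theta(g)=B-s$ for all $\theta\in\Theta$.
- **(H2)** $\sum_{\theta\in\Theta}\mathrm{dist}_\theta(g)\le\gamma\,(\mathrm{err}_0(g)-B)$ for every classifier $g$.

In words, knowing $\theta$ saves $s$, but all information about $\theta$ must be paid for with excess error.

**Lemma 4.2.** *Take a $(B,s,\gamma)$-hard family with $|\Theta|\ge8\gamma$, and integers $d,J\ge1$. On $dJ$ disjoint copies of its graph, there are a class of size at most $(J|\Theta|)^d$ and a random sequence of agents such that, for every learner,*
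$$\mathbb E[L^\star]\le d\Big(1+\frac{J^2|\Theta|B}{4\gamma s}\Big),\qquad\mathbb E[\mathrm{Reg}]\ge\frac{dJ|\Theta|}{16\gamma}.$$

*Proof.* First let $d=J=1$. Let $h_\theta$ minimize $\mathrm{err}_\theta$, and put $\mathcal H=\{h_\theta:\theta\in\Theta\}$. Set $R=|\Theta|/(4\gamma)\ge2$ and $T=\lceil RW/s\rceil$. Choose $\theta\in\Theta$ uniformly, and draw $T$ agents independently from population $\theta$. Then $\mathbb E[L(h_\theta)]\le RB/s+1$.

Define $\rho(g)=(\mathrm{err}_0(g)-B+s)/W$, which lies in $[s/W,1]$. Consider a second run of the learner on population $0$, independent of $\theta$, with classifiers $g_1,g_2,\dots$. Let $\tau$ be the first time at which $\sum_{t\le\tau}\rho(g_t)\ge R$. Then $\tau\le T$, and this sum is at most $2R$. By (H2),
$$\mathbb E\sum_{t\le\tau}\frac{\mathrm{dist}_\theta(g_t)}{W}\le\frac{2\gamma R}{|\Theta|}=\frac12. \tag{3}$$
Couple the two runs by sharing the learner's randomness and maximally coupling the feedback in each round, until they first differ. By (3), they agree through round $\tau$ with probability at least $\frac12$.

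In the true run, playing $g$ has expected regret $(\mathrm{err}_\theta(g)-B+s)/W$ against $h_\theta$. This is nonnegative by (H1). It is also at least $\rho(g)-\mathrm{dist}_\theta(g)/W$, since the feedback determines whether $g$ erred. Keep only the rounds up to $\tau$, on the event that the runs agree. Using (3) again, we get $\mathbb E[\mathrm{Reg}]\ge R/2-1/2\ge R/4$.

For general $J$, take $J$ copies of the graph. Let population $(j,\theta)$ consist of population $\theta$ on copy $j$ and population $0$ on the others. The new population $0$ uses population $0$ on every copy. Errors add over copies, so this family is $(JB,s,\gamma)$-hard, with $J|\Theta|$ indices, and the previous case applies.

For general $d$, play $d$ independent such games in succession on disjoint graphs, with the product class. Earlier games provide only independent randomness, so the bounds add. ∎

### 4.2 The construction

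Let $k\ge4$ be a power of two, let $n=2\log_2k$, and let $F$ be the field with $k$ elements.

**Lemma 4.3.** *There is a $(B,s,2n)$-hard family on a graph of maximum degree $O(kn)$, with $|\Theta|=k^6$, $s=\binom k2$ and $B=O(n^2k^5)$.*

In each population $\theta$, the best classifier gains by rejecting $s$ particular negative agents. A learner can search for them in three ways: by rejecting positive agents of very large weight, by accepting additional negative agents of moderate weight, or by rejecting positive agents of unit weight. Each method tests only $O(n)$ candidates per unit of excess error. Other negative agents, which we call decoys, use their tie-breaking to mask all remaining differences.

**Building blocks.** There are three kinds of vertices. *Targets* are the vertices that good classifiers may label positive. A *site* is adjacent to a list of targets. Each site also has a private neighbor of degree one, its *guard*.

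In every population, each guard holds a negative agent of weight $M=k^6B$, where $B$ is fixed below. A classifier that contains a site or its guard errs on this agent. We use the following gadgets.

- A *clause* is a site that holds a positive agent of weight $M$. We write it as the set of its targets.
- A *sink* is a target $o$ together with the clause $\{o\}$.
- A *bundle of price $\pi$* is a set of $k$ targets, together with a site adjacent to all of them that holds a negative agent of weight $\pi$. A classifier *holds* the bundle if it contains one of these targets, and it then pays $\pi$.
- A *switch* $A$ is a pair of bundles $A^0,A^1$ of equal price, together with the clause $\{A^0,A^1\}$.

When a clause lists a bundle, it is joined to just one target of the bundle. These clauses are spread evenly over the $k$ targets.

**Points and lines.** A *point* is a pair $(u,\lambda)$, where $u\in F$ and $\lambda:F\to F$ is affine. Its *block* is $\kappa=(u,\lambda(0))$. There are $k^2$ blocks, each with one point of each slope.

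A *line* is a pair $\xi=(\{u,u'\},z)$ with $u\neq u'$ and $z\in F$. It contains the $k$ points $(u,\lambda)$ with $\lambda(u')=z$, which form its side $u$. It also contains the $k$ points $(u',\lambda)$ with $\lambda(u)=z$, which form its side $u'$. Every point lies on $k-1$ lines.

An *address* is a pair $a=(a',a'')\in F^2$, which we also encode as bits $a_1,\dots,a_n$. The point $(u,\lambda)$ *fits* $a$ if the slope of $\lambda$ is $a'u+a''$. Every point fits $k$ addresses. Each block, and each side of a line, has exactly one point that fits a given address. Write $\bar a=(a',a''+1)$.

A *form* is a polynomial $f(u,u')=f_2uu'+f_1(u+u')+f_0$ over $F$. Its address is $a(f)=(f_2,f_1)$, and its $s$ lines are
$$\Xi_f=\big\{(\{u,u'\},f(u,u')):u\ne u'\big\}.$$
For every line $\xi$ and address $a$, exactly one form has address $a$ and $\xi\in\Xi_f$.

The function $f(u,\cdot)$ has slope $f_2u+f_1$. Comparing it with $\lambda$ gives two facts.

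- **(F1)** A point $(u,\lambda)$ that fits $a(f)$ lies on a line of $\Xi_f$ only if $\lambda=f(u,\cdot)$.
- **(F2)** A point that does not fit $a(f)$ lies on at most one line of $\Xi_f$.

**Population 0.** There are $k^3$ *layers* $b=(\alpha,j)\in\{0,1\}^n\times F$. Whenever $b$ and $\alpha$ occur together, $\alpha$ is the first coordinate of $b$. The targets are the following.

- A copy $w_b$ of each point $w$ in each layer $b$.
- A *cover* $c_{\alpha,\xi}$ for each $\alpha$ and each line $\xi$.
- Sinks $o_{b,u}$ and $o_{\alpha,\{u,u'\}}$.
- For $i\in[n]$, a *global* switch $A_i$ of price $nk^5$.
- For $i\in[n]$ and each block $\kappa$, switches $A_{\kappa,i}$ and $S_{\kappa,i}$ of price $nk^3$.
- For all $b,\kappa,i$ and $\beta\in\{0,1\}$, a bundle $Y^\beta_{b,\kappa,i}$ of price $k^3$, called a *lock*.

For all $\kappa,i,\beta$ and $\alpha$, we add the clauses
$$\{A_i^{1-\beta},\,A_{\kappa,i}^{\beta}\}, \tag{C1}$$
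$$\{S_{\kappa,l}^{1-\alpha_l}:l\in[n]\}\ \cup\ \{A_{\kappa,i}^{1-\beta}\}\ \cup\ \{Y^\beta_{(\alpha,j),\kappa,i}:j\in F\}. \tag{C2}$$
For each layer $b$, each point $w$ with block $\kappa$, and each address $a$ that $w$ fits, we add the *key clause* $(b,w,a)$:
$$\{w_b\}\ \cup\ \{Y^{1-a_i}_{b,\kappa,i}:i\in[n]\}. \tag{C3}$$

Each cover has a site adjacent to no other target, which holds a positive agent of weight $1$. Next come the *decoys*. These are negative agents of weight $2$, each at its own site.

- For each $\alpha$ and each line $\xi=(\{u,u'\},z)$, a *cover decoy* has targets $c_{\alpha,\xi}$ and $o_{\alpha,\{u,u'\}}$.
- For each $b$ and each block $\kappa$ with first coordinate $u$, two *block decoys* have targets $o_{b,u}$ and all $w_b$ with $w$ in $\kappa$.
- For each $b$ and each ordered pair $u\ne u'$, a *relay* $(b,u,u')$ has targets $o_{b,u}$ and $o_{\alpha,\{u,u'\}}$.

Finally, two kinds of site are empty in population $0$. Each key clause has a *twin*, with the same targets and one additional private sink. Each pair $(b,\xi)$ has a *line site*, with targets $c_{\alpha,\xi}$ and all $w_b$ with $w$ on $\xi$.

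Every bundle is listed in $O(k^2n)$ clauses, so its targets have degree $O(kn)$, twins included. Every other vertex has degree $O(k)$. The decoys have total weight $B_{\rm dec}\le7k^5$. Put
$$B_{\rm bun}=(3n^2+n)k^5,\qquad B=B_{\rm bun}+B_{\rm dec}.$$
Here $B_{\rm bun}$ is the price of one bundle from every switch, plus $n$ locks for each block.

**Population $\theta$.** Let $\Theta$ be the set of pairs $\theta=(b,f)$ of a layer and a form, so that $|\Theta|=k^6$. The key clause $(b,w,a)$ *belongs* to $(b,f)$ if $a=a(f)$ and $w=(u,f(u,\cdot))$ for some $u$. Every key clause belongs to exactly one $\theta$.

Population $\theta$ is obtained from population $0$ by two relocations. The agents of the key clauses that belong to $\theta$ are moved to their twins. For each $\xi\in\Xi_f$, the cover decoy $(\alpha,\xi)$ is moved to the line site $(b,\xi)$. We call these $s$ agents *signals*.

**Tie-breaking.** By default, an agent that has to move goes to its first positive neighbor in a fixed order, in which sinks come last.

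Call $g$ *legal* if it makes no mistake on the agents of weight $M$ in population $0$. A legal classifier consists of targets, contains all sinks, and holds at least one bundle of each switch. Let its address $a=a(g)$ have $a_i=0$ if it holds $A_i^0$, and $a_i=1$ otherwise. We depart from the default rule only for legal $g$.

In population $0$, the two block decoys go to the points of their block that fit $a$ and $\bar a$, respectively. If that point is missing from $g$, the decoy goes to its sink. The relay $(b,u,u')$ goes to $o_{b,u}$.

In population $(b,f)$, we assign each $\xi\in\Xi_f$ an *exit*, which is a point of $\xi$ that does not fit $a(f)$.

- If $a(f)\ne a$, choose the exit to fit $a$. This is possible because the slopes prescribed by two different addresses agree on at most one side.
- If $a(f)=a$, take the point that fits $\bar a$ on the first side of $\xi$, in a fixed order of $F$.

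By (F2), distinct lines of $\Xi_f$ have distinct exits.

A signal goes to its cover if the cover is in $g$. Suppose that the cover is missing, but that its exit $w$, on side $u$ of $\xi=(\{u,u'\},z)$, has $w_b\in g$. Then three agents exchange destinations:

| Agent | In population $0$ | In population $(b,f)$ |
|---|---|---|
| Cover decoy, or the signal replacing it | $o_{\alpha,\{u,u'\}}$ | $w_b$ |
| Block decoy assigned to $w_b$ | $w_b$ | $o_{b,u}$ |
| Relay $(b,u,u')$ | $o_{b,u}$ | $o_{\alpha,\{u,u'\}}$ |

Different signals use different block decoys and relays, so these exchanges are compatible. If both its cover and its exit are missing, the signal is *exposed* and uses the default rule. All other agents use the same rule as in population $0$.

### 4.3 Analysis

For a classifier $g$, let $e$ be the total price of the bundles that it holds, minus $B_{\rm bun}$. For legal $g$, let $\mu_\kappa$ be the number of layers in which the point of block $\kappa$ that fits $a(g)$ is missing. Define $\bar\mu_\kappa$ in the same way for $\bar a$.

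**Claim 4.4.** *If $g$ consists of targets and accepts all clauses other than the key clauses, then $e\ge0$. If $g$ is legal, then*
$$e\ge k^3\sum_\kappa\max\{\mu_\kappa,\ \bar\mu_\kappa-n\}.$$

*Proof.* Call a block *jammed* if $g$ holds both bundles of a global switch, or of one of the block's own switches. Let $\nu_\kappa$ be the number of locks of block $\kappa$ that $g$ holds, over all layers.

The second bundles of switches cost at least $nk^3$ per jammed block in total, since one global bundle pays for all $k^2$ blocks. Hence $e\ge k^3\sum_\kappa e_\kappa$, where $e_\kappa=\nu_\kappa$ for a jammed block and $e_\kappa=\nu_\kappa-n$ otherwise.

Suppose that $\kappa$ is not jammed. The bundles held in the global switches spell an address $a$. By (C1), the switches $A_{\kappa,i}$ spell the same address. The switches $S_{\kappa,l}$ spell some $\alpha$. Clause (C2), with this $\alpha$ and $\beta=a_i$, forces $g$ to hold a lock $Y^{a_i}_{b,\kappa,i}$ for each $i$. So $e_\kappa\ge0$ for every block, which proves the first statement.

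Now let $g$ be legal. By (C3), each layer counted by $\mu_\kappa$ contributes a lock of the form $Y^{1-a_i}_{b,\kappa,i}$. In a block that is not jammed, these locks differ from the $n$ locks found above. Thus $e_\kappa\ge\mu_\kappa$ for every block. Each layer counted by $\bar\mu_\kappa$ also contributes a lock, so $e_\kappa\ge\nu_\kappa-n\ge\bar\mu_\kappa-n$. ∎

A legal $g$ accepts every decoy through a sink. If it omits $m$ covers, then
$$\mathrm{err}_0(g)=B+e+m. \tag{4}$$

**Claim 4.5.** *Property (H1) holds.*

*Proof.* Fix $\theta=(b,f)$, and let $a=a(f)$. Let $h_\theta$ consist of:

- all sinks;
- all targets of the bundles $A_i^{a_i}$, $A_{\kappa,i}^{a_i}$, $S_{\kappa,i}^{\alpha_i}$ and $Y^{a_i}_{b,\kappa,i}$, for all $\kappa$ and $i$;
- all copies of points and all covers, except those adjacent to the line sites of the signals.

This classifier accepts the sink and switch clauses, (C1) and (C2). It can reject a key clause only if that clause has layer $b$, address $a$, and a point on a line of $\Xi_f$. By (F1), such a clause belongs to $\theta$. Its agent is therefore at the twin, and is accepted through the sink.

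So $h_\theta$ pays for its bundles, for the remaining decoys and for $s$ missing covers:
$$\mathrm{err}_\theta(h_\theta)=B_{\rm bun}+(B_{\rm dec}-2s)+s=B-s.$$

No classifier does better in population $\theta$. A mistake of weight $M$ exceeds $B$. Without such a mistake, a classifier pays at least $B_{\rm bun}$ for bundles by Claim 4.4, and $B_{\rm dec}-2s$ for decoys. For each signal, it either omits the cover and pays $1$, or contains the cover and pays $2$.

For population $0$, Claim 4.4, equation (4) and $M>B$ show that every classifier has error at least $B$. Adding all copies of points and all covers to $h_\theta$ gives a legal classifier with $e=m=0$. ∎

**Claim 4.6.** *Property (H2) holds with $\gamma=2n$.*

*Proof.* First let $g$ be illegal, with $\chi\ge1$ mistakes of weight $M$ in population $0$. Then $\mathrm{err}_0(g)-B\ge M\chi/2$.

All agents use the default rule, so only relocated agents can change the feedback. A key clause and its twin give the same feedback unless $g$ errs on the clause or on one of their two guards. This happens for at most $\chi$ key clauses, and each of them belongs to one $\theta$. The signals have weight $2s\le B$ for each $\theta$. Therefore
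$$\sum_\theta\mathrm{dist}_\theta(g)\le M\chi+k^6B\le2M\chi\le4\,(\mathrm{err}_0(g)-B).$$

Now let $g$ be legal, with address $a$. Twins give the same feedback as their key clauses. A signal that goes to its cover acts like the decoy it replaced. The exchanges in the table permute destinations among agents of equal weight and label. Hence $\mathrm{dist}_\theta(g)$ is at most twice the number of exposed signals. We count exposed signals over all $\theta=(b,f)$.

*Forms with $a(f)\ne a$.* The exit is then a missing point that fits $a$. There are $\sum_\kappa\mu_\kappa$ such points over all layers. Each lies on fewer than $k$ lines, and each line is in $\Xi_f$ for $k^2$ forms. The count is at most $k^3\sum_\kappa\mu_\kappa$, which is at most $e$ by Claim 4.4.

*Forms with $a(f)=a$.* A line $\xi$ now determines both the form and the exit. Let $\kappa$ be the block of that exit. If no cover of $\xi$ is missing, then no signal on $\xi$ is exposed. Otherwise it is exposed in at most $\bar\mu_\kappa\le n+\max\{0,\bar\mu_\kappa-n\}$ layers.

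At most $m$ lines have a missing cover. Each block contains the exit of fewer than $k$ lines, since it has only one point that fits $\bar a$. By Claim 4.4, the count is at most
$$nm+k\sum_\kappa\max\{0,\bar\mu_\kappa-n\}\le nm+e.$$

Together with (4), the two cases give
$$\sum_\theta\mathrm{dist}_\theta(g)\le2(2e+nm)\le2n\,(\mathrm{err}_0(g)-B). \qquad ∎$$

Claims 4.5 and 4.6 prove Lemma 4.3.

*Proof of Theorem 4.1.* Take the largest $k$ for which the graph of Lemma 4.3 has maximum degree at most $\Delta$. Then $k=\Theta(\Delta/\ln\Delta)$ and $n=\Theta(\ln\Delta)$. For an absolute constant $C\ge1$, Lemma 4.2 gives
$$\mathbb E[L^\star]\le CdJ^2nk^9,\qquad\mathbb E[\mathrm{Reg}]\ge\frac{dJk^6}{32n}.$$
For large $\Delta$ we have $Cnk^9\le\Delta^9$. Hence $J=\lfloor\sqrt{L/(Cdnk^9)}\rfloor$ is at least $1$. With this choice, $\mathbb E[L^\star]\le L$ and $|\mathcal H|\le(Jk^6)^d\le L^d$. The expected regret is $\Omega(\sqrt{dLk^3/n^3})$, which is the stated bound. ∎

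## 5 Infinite classes and directed graphs

### 5.1 Classes of finite Littlestone dimension

Section 3 never uses that a hypothesis is the same in all rounds. Its results hold for any $N$ experts that each choose a classifier from the past feedback. We combine this with the expert construction of [BPS09], which was adapted to strategic agents in [AYZ24].

**Theorem 5.1.** *Let $\mathcal H$ have Littlestone dimension $d$, and let $T$ be known. Then the regret bound of Theorem 3.6 holds at time $T$, with $N=(T(\Delta+1)^2+1)^d$.*

*Proof.* Littlestone's deterministic algorithm makes at most $d$ mistakes on any sequence labeled by a member of $\mathcal H$ [Lit88]. An expert is a list of at most $d$ pairs $(t,j)\in[T]\times[(\Delta+1)^2]$. It runs this algorithm and plays the algorithm's current classifier.

If $(t,j)$ is listed, then after round $t$ the expert feeds the algorithm the $j$-th vertex within distance two of $v_t$, if there is one. It uses the label opposite to the current prediction. If the labels fed so far are inconsistent with $\mathcal H$, the expert plays arbitrarily.

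Fix $h\in\mathcal H$ and a realized run. All of $\Gamma(x_t)$ lies within distance two of $v_t$. So some expert updates exactly when its classifier disagrees with $h$ on $\Gamma(x_t)$, and does so at a vertex of disagreement. This happens at most $d$ times. In every other round the expert has the same loss as $h$. The best expert therefore has loss at most $L^\star+d$, and the extra $d$ is absorbed in the bound. ∎

### 5.2 Directed graphs

In a directed graph, let $\Gamma(x)$ consist of $x$ and its out-neighbors. Section 3 uses the graph only through the bounds $|\Gamma(x)|\le D$ and $|\{x:v\in\Gamma(x)\}|\le D$. Theorem 3.6 therefore holds when all in-degrees and out-degrees are at most $\Delta$. The bound on in-degrees cannot be dropped.

**Theorem 5.2.** *For every $m\ge7$ there are a directed graph of out-degree at most $3$, a class of size at most $m^2$, and a random sequence of agents with $\mathbb E[L^\star]=O(m^3)$, on which every learner has expected regret $\Omega(m^2)$.*

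*Proof.* Use the building blocks of Section 4.2 with $M=2m$ and default tie-breaking. Direct the edges from guards to sites and from sites to targets.

Take $m$ targets. Give each a site of its own that holds a negative agent of weight $1$. For each pair $\theta$ of these targets, add the clause $\theta$, and a twin with an additional private sink. Population $\theta$ moves the agent of clause $\theta$ to its twin.

Without a mistake of weight $M$, a classifier can omit at most one of the $m$ targets in population $0$. In population $\theta$ it can also omit exactly the pair $\theta$. So (H1) holds with $B=m-1$ and $s=1$.

A legal classifier has $\mathrm{dist}_\theta(g)=0$ for all $\theta$. If $g$ makes $\chi\ge1$ mistakes of weight $M$, then the argument of Claim 4.6 gives
$$\sum_\theta\mathrm{dist}_\theta(g)\le M\chi\le2(\mathrm{err}_0(g)-B).$$
Apply Lemma 4.2 with $|\Theta|=\binom m2$, $\gamma=2$ and $d=J=1$. ∎

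## 6 Conclusions

Freezing rare rejections lets a randomized learner approach the loss of the best hypothesis on a manipulation graph, with no dependence on the horizon. For large $L^\star$, the worst-case regret is $\Delta^{3/2}\sqrt{L^\star\log|\mathcal H|}$ up to logarithmic factors. Three questions remain.

- ***The additive term.*** For $L^\star=0$, the deterministic learner of [ABY23] makes only $O(\Delta\log|\mathcal H|)$ mistakes. Our lower bound needs $L^\star$ to exceed a fixed power of $\Delta$. We do not know the optimal regret between these regimes.
- ***Restricted tie-breaking.*** Theorem 4.1 uses the adversary's freedom to break ties as a function of the whole classifier. The exponent of $\Delta$ may be smaller if all agents follow one known order.
- ***Large classes.*** Algorithm 1 keeps a weight for every hypothesis. It would be useful to obtain its guarantee in time polynomial in $\log|\mathcal H|$ for natural classes.

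## A Supplementary material for Section 3

### A.1 From approximate regret to a small-loss bound (Theorem 3.6)

In phase $j=1,2,\dots$, run a fresh copy of Algorithm 1 with $\eta_j=2^{-j}/K$. Let $\Lambda_j=2\ln(4j^2N/\delta)$. End the phase when the learner has made $\lceil4^jK\Lambda_j\rceil$ mistakes in it.

Apply Theorem 3.2 to phase $j$, conditionally on the earlier phases, with failure probability $\delta/(2j^2)$. These probabilities sum to less than $\delta$. Suppose that no phase fails. Then the regret against any $h$ on any initial part of phase $j$ is at most
$$2^{-j}\lceil4^jK\Lambda_j\rceil+2^jK\Lambda_j\le3\cdot2^jK\Lambda_j.$$
If round $T$ lies in phase $J$, summing over the phases gives
$$\mathrm{Reg}\le6\cdot2^JK\Lambda_J. \tag{5}$$

For $J\le6$, this is $O(K\Lambda)$. For $J\ge7$, phase $J-1$ was completed, and $\Lambda_J\le2\Lambda_{J-1}$. Hence
$$\tfrac18\,4^JK\Lambda_J\le\widehat L\le L^\star+6\cdot2^JK\Lambda_J\le L^\star+\tfrac1{16}\,4^JK\Lambda_J.$$
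It follows that $4^JK\Lambda_J\le16L^\star$. This gives $J=O(\ln(L^\star+3))$, and so $\Lambda_J=O(\Lambda)$. Substituting in (5),
$$\mathrm{Reg}\le24\sqrt{K\Lambda_JL^\star}=O\big(\Delta^{3/2}\sqrt{L^\star\Lambda}\big). \qquad ∎$$
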